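# The worst-case expected number of spurious modes in variable selection via a random-effect model

Claude

*Autonomous unpublished manuscript*

*AMS subject classifications:* 62J07, 62E15

*Keywords:* h-likelihood; Local modes; Oracle property; Random-effect models; Variable selection

**Abstract.** The random-effect model of Lee and Oh gives a penalty that behaves like $c\log|\beta|$ at the origin, so that many submodels can carry a local mode. We ask how many modes standard Gaussian noise creates on the least favorable design. For a pure-noise response and the limiting logarithmic penalty, the expected number of modes supported on $k$ given variables is at most $P(\chi_1^2>4ck)$ on every design. One sequence of nearly collinear designs attains this bound in the limit, for all sets of variables at once. For the random-effect penalty itself, the bound holds in finite samples up to a factor 7 if $c\ge 3/4$. If $c\ge1/2$, the worst-case expected number of modes among $d$ variables is $(1+e^{-2c})^{d+o(d)}$. Signals are also treated. If $d\to\infty$, $c\ge(1/2+\eta)\log d$ and the slope of the penalty at infinity is moderate, then any mode with vanishing total relative error on the nonzero coefficients is selection consistent, with no condition on the design.

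## 1. Introduction

We work with the linear model

$$y=X\beta^*+\varepsilon,\qquad \varepsilon\sim N(0,I_n),\tag{1}$$

where $X$ is a fixed $n\times d$ matrix. Lee and Oh [10] gave each coefficient a normal distribution with a gamma-distributed variance. Profiling their h-likelihood leads to penalized least squares with

$$p(t)=\phi\min_{u>0}\Big\{\frac{t^2}{2\theta u}+\frac{w-2}{2w}\log u+\frac uw\Big\}.\tag{2}$$

For $w>2$, this penalty behaves like $c\log|t|$ near zero and like $\mu|t|$ at infinity, where

$$c=\phi(1-2/w),\qquad \mu=\phi\sqrt{2/(w\theta)}.$$

The limit $\theta=\infty$, or $\mu=0$, is the logarithmic penalty. For error variance $\sigma^2$, divide $y$ and $X$ by $\sigma$ and $\phi$ by $\sigma^2$. Thus $\phi=1$ is the correctly specified dispersion, and the choice $w=30$ of [10] gives $c=14/15$.

Since $p(0)=-\infty$, the estimator has to be defined as a local mode, and a mode of a submodel is also a mode of the full model. The oracle mode of [10] may therefore have many competitors. This paper asks how many of them noise can create, and how much collinearity can increase their number.

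For penalties with finite slope at zero, Zhang and Zhang [18] and Loh and Wainwright [11] proved uniqueness results under sparse eigenvalue or restricted convexity conditions. As noted in [18], an infinite slope rules out such uniqueness. Kwon et al. [9] studied the oracle property of (2) in high dimensions under regularity conditions. Zhang et al. [19] constructed designs on which separable penalties have a bad local minimum. Local minima of empirical risks have been counted by the Kac–Rice method, on the exponential scale and for random Gaussian designs [2,14].

For orthogonal designs and $\mu=0$, a variable can be retained exactly when its $z$-score exceeds $2\sqrt c$ in absolute value; see Frommlet and Nuel [8]. For arbitrary designs, the best tool known to us is the chi-squared argument used for subset selection [7]. A stationary point on $k$ variables requires a regression sum of squares of at least $4ck$. Under pure noise this has probability $P(\chi_k^2>4ck)$.

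We show that the $k$ degrees of freedom can be replaced by one. Under pure noise, the worst-case expected number of modes on $k$ given variables is exactly $P(\chi_1^2>4ck)$ when $\mu=0$. It is within a factor 7 of this value for every $\mu$ when $c\ge3/4$. For $c=14/15$, the worst-case expected total number of modes grows like $1.155^d$. The chi-squared argument gives about $1.493^d$ for the number of supports, and orthogonal designs with $\mu=0$ give $1.053^d$.

The case $\mu=0$ rests on an identity conjectured by Drton and Xiao [5] for singular Wald tests and proved by Pillai and Meng [16]. That identity is not available for $\mu>0$. We replace it by an exponential inequality, which holds because the inverse function of $p'$ is rational. The inequality also allows nonzero coefficients.

Section 2 sets up the count. Section 3 solves the pure-noise problem, and Section 4 gives the consequences for the oracle property. Section 5 concludes. The exponential inequality is proved in the Appendix.

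## 2. Local modes of the unbounded penalty

Throughout, $c>0$ and $\mu\ge0$ are nonrandom. Put $\xi(t)=\sqrt{c^2/4+\mu^2t^2}-c/2$, so that $0\le\xi(t)\le\mu|t|$. The Appendix shows that, for $t\ne0$,

$$r(t):=p'(t)=\frac{c+\xi}{t},\qquad a(t):=-p''(t)=\frac{c\,(c+\xi)}{t^2(c+2\xi)}\ge\frac{c}{2t^2}.\tag{3}$$

We also use the angle $\psi(t)=\frac12\arctan(2\mu t/c)$. Since $\cos2\psi=c/(c+2\xi)$,

$$\cos^2\psi(t)=\frac{c+\xi}{c+2\xi}\ge e^{-\xi/c}.\tag{4}$$

A *mode with support $S$* is a vector that vanishes outside $S$ and whose restriction to $S$ is a local minimizer of

$$Q_S(\beta)=\tfrac12\|y-X_S\beta\|^2+\sum_{j\in S}p(\beta_j),\qquad \beta\in(\mathbb R\setminus\{0\})^S.$$

Let $N_S$ be the number of such modes. Write $r=(r(\beta_j))_{j\in S}$ and $A=\mathrm{diag}(a(\beta_j))$. The Hessian of $Q_S$ is $X_S^TX_S-A$, so $N_S=0$ unless $X_S$ has full column rank. We consider only such $S$ in the proofs.

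Let $S_0$ be the support of $\beta^*$, let $S\supseteq S_0$ be nonempty, and put $\Sigma=(X_S^TX_S)^{-1}$. Define the following functions of $\beta$:

$$L=(\beta-\beta_S^*)^Tr,\qquad R=r^T\Sigma r,\qquad J=\prod_i(1-\lambda_i)_+,\qquad W=\prod_{j\in S}\cos^2\{\psi(\beta_j)-\psi(\beta_j^*)\}.$$

Here the $\lambda_i>0$ are the eigenvalues of $A^{1/2}\Sigma A^{1/2}$. We write $E$ for expectation under (1), and $E_0$ for expectation over $\beta\sim N(\beta_S^*,\Sigma)$.

**Lemma 1.** *For every measurable $g\ge0$,*

$$E\sum_{\hat\beta}g(\hat\beta_S)=E_0\big(g\,e^{-L-R/2}J\big),\tag{5}$$

*where the sum is over the modes with support $S$.*

**Proof.** This is a Kac–Rice formula [3], which we derive directly. The least squares estimator $z=\Sigma X_S^Ty$ has the $N(\beta^*_S,\Sigma)$ density $f$. The stationary points of $Q_S$ solve $\beta+\Sigma r=z$, and the left side has Jacobian $\det(I-\Sigma A)$. By Sard's theorem, $z$ is almost surely a regular value. The modes are then exactly the solutions with $\max_i\lambda_i<1$. By the area formula, the left side of (5) equals $\int g\,f(\beta+\Sigma r)J\,d\beta$. Finally, $f(\beta+\Sigma r)=f(\beta)e^{-L-R/2}$. □

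**Lemma 2.** *For every $\tau>0$, the function $M_\tau=W\exp(\tau L-\tau^2R/2)$ satisfies $E_0M_\tau\le1$.*

The proof is in the Appendix. Taking $g=We^{2L}$ in (5) and using $J\le1$ gives

$$E\sum_{\hat\beta}W(\hat\beta_S)\exp\{2L(\hat\beta_S)\}\le1.\tag{6}$$

Neither of the functions $W$ and $L$ involves the design.

## 3. Spurious modes under an arbitrary design

Put

$$\alpha_k=P(\chi_1^2>4ck),\qquad \Lambda_d=\sum_{k=1}^d\binom dk\alpha_k.$$

With $C=ck$, the usual bounds on Mills' ratio read

$$\sqrt{2\pi C}\;\alpha_k\le e^{-2C}\le\sqrt{2\pi C}\Big(1+\frac1{4C}\Big)\alpha_k.\tag{7}$$

We use the following result of Pillai and Meng [16, Theorem 2.2]. If $U\sim N_k(0,\Sigma)$ with all $\Sigma_{jj}>0$, and $Z\sim N(0,1)$, then

$$\frac1{k^2}\sum_{i,j}\frac{\Sigma_{ij}}{U_iU_j}\ \overset{d}{=}\ \frac1{Z^2}.\tag{8}$$

**Theorem 1.** *Let $\beta^*=0$ and $|S|=k\ge1$.*

1. *If $\mu=0$, then $EN_S\le\alpha_k$ for every design and every $c>0$.*
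2. *For every design and every $\mu\ge0$, we have $EN_S\le e^{-2ck}$ if $c\ge1/2$, and $EN_S\le7\alpha_k$ if $c\ge3/4$.*
3. *For every $n\ge d$ there is a sequence of designs of rank $d$ along which $EN_S\to\alpha_{|S|}$, for all nonempty $S$, all $c>0$ and all $\mu\ge0$.*

**Proof.** Write $C=ck$, $\xi_j=\xi(\beta_j)$ and $\zeta=\sum_j\xi_j$. By (3),

$$L=C+\zeta,\qquad \Theta:=r^TA^{-1}r=\sum_j\frac{(c+\xi_j)(c+2\xi_j)}{c}.$$

The Rayleigh quotient of $A^{1/2}\Sigma A^{1/2}$ at $A^{-1/2}r$ is $R/\Theta$. Every factor of $J$ lies in $[0,1]$, so

$$J\le(1-R/\Theta)_+.\tag{9}$$

*Part 1.* If $\mu=0$, then $L=\Theta=C$. By (8), $R$ has the law of $C^2/Z^2$ under $E_0$. Let $\varphi$ be the standard normal density. Then (5) and (9) give

$$EN_S\le E\Big\{e^{-C-C^2/(2Z^2)}\Big(1-\frac C{Z^2}\Big)_+\Big\}=2\int_{\sqrt C}^\infty\varphi\Big(x+\frac Cx\Big)\Big(1-\frac C{x^2}\Big)dx=\alpha_k.\tag{10}$$

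The last step is the substitution $x\mapsto x+C/x$, which maps $(\sqrt C,\infty)$ onto $(2\sqrt C,\infty)$.

*Part 2.* By (4), $W\ge e^{-\zeta/c}$. Hence

$$e^{-L-R/2}=e^{-2L}M_1/W\le e^{-2C}e^{-(2-1/c)\zeta}M_1.\tag{11}$$

For $c\ge1/2$, Lemmas 1 and 2 now give $EN_S\le e^{-2C}$.

Let $c\ge3/4$, so that $2-1/c\ge2/3\ge1/(2C)$. Since $\Theta\ge C$ and $0\le\Theta-L\le2\zeta+2\zeta^2/c$, (9) implies

$$CJ\le(L-R)_++2\zeta+\tfrac83\zeta^2.$$

For the last two terms,

$$\big(2\zeta+\tfrac83\zeta^2\big)e^{-2\zeta/3}\le 3e^{-1}+24e^{-2}<5.$$

For the first term, put $h=C^{-1/2}$ and note that $M_{1+h}/M_1=\exp\{h(L-R)-h^2R/2\}$. On the set $\{R<L\}$, the inequality $x\le e^{x-1}$ gives

$$(L-R)M_1\le h^{-1}e^{-1+h^2R/2}M_{1+h}\le\sqrt{C/e}\;e^{\zeta/(2C)}M_{1+h}.$$

Insert these bounds and (11) into (5), and apply Lemma 2 with $\tau=1+h$ and $\tau=1$. We obtain

$$EN_S\le e^{-2C}\min\{1,\ (eC)^{-1/2}+5/C\}.$$

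We compare this with $\alpha_k$ by (7). For $3/4\le C\le7$, the ratio is at most $\sqrt{14\pi}\,(29/28)<7$. For $C\ge7$, it is at most $\sqrt{2\pi}\,(29/28)(e^{-1/2}+5/\sqrt7)<7$.

*Part 3.* Let $X_{ij}=\epsilon^{\,i-1-d}j^{\,i-1}$ for $i\le d$, let any further rows be zero, and let $\epsilon\downarrow0$. Fix $S$, and put

$$H=(j^{\,i-1})_{i\le k,\ j\in S},\qquad \Delta=\mathrm{diag}(1,\epsilon,\dots,\epsilon^{k-1}).$$

The first $k$ rows of $\epsilon^dX_SH^{-1}\Delta^{-1}$ form the identity matrix, and the other rows are $O(\epsilon)$. Therefore

$$\Sigma=\epsilon^{2d}H^{-1}\Delta^{-1}\{I+O(\epsilon^2)\}\Delta^{-1}H^{-T}=b^2\{qq^T+o(1)\},$$

where $b=\epsilon^{d-k+1}\to0$ and $q$ is the last column of $H^{-1}$. Its entries $q_j=\prod_{l\in S\setminus\{j\}}(j-l)^{-1}$ are all nonzero.

Represent $\beta$ under $E_0$ as $\Sigma^{1/2}G$, with $G$ a standard normal vector. Then $\beta/b\to Zq$, where $Z=q^TG/\|q\|\sim N(0,1)$. Almost surely,

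$$\xi_j\to0,\qquad b\,r(\beta_j)\to\frac{c}{Zq_j},\qquad b^2a(\beta_j)\to\frac{c}{(Zq_j)^2}.$$

It follows that $L\to C$ and $R\to C^2/Z^2$. Moreover, $A^{1/2}\Sigma A^{1/2}$ tends to a matrix of rank one with trace $C/Z^2$, so $J\to(1-C/Z^2)_+$. The integrand $e^{-L-R/2}J$ is at most 1. Dominated convergence and the identity in (10) give $EN_S\to\alpha_k$. □

**Corollary 1.** *Let $\beta^*=0$, let $N$ be the total number of nonzero modes, and take suprema over all $n$ and $X$.*

1. *If $\mu=0$, then $\sup EN=\Lambda_d$. If $\mu\ge0$ and $c\ge3/4$, then $\Lambda_d\le\sup EN\le7\Lambda_d$.*
2. *For fixed $\mu\ge0$ and $c\ge1/2$, $(\sup EN)^{1/d}\to1+e^{-2c}$ as $d\to\infty$.*
3. *If $d\ge5$ and $c=\frac12\log d$, then $P(N\ge1)\le7/\sqrt{\log d}$ on every design. For $\mu=0$, the factor 7 can be dropped.*

**Proof.** Part 1 follows by summing Theorem 1 over $S$. For part 2, Theorem 1 gives $\Lambda_d\le\sup EN\le(1+e^{-2c})^d-1$, and by (7) the two sides differ by a factor $O(\sqrt d)$. For part 3, (7) and $\binom dk\le d^k/k!$ give $\Lambda_d\le(e-1)/\sqrt{\pi\log d}<1/\sqrt{\log d}$. Apply Markov's inequality. □

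In part 3, $2\sqrt c=\sqrt{2\log d}$ is the universal threshold of Donoho and Johnstone [4]. With probability tending to one, it removes every nonzero mode of pure noise, whatever the correlations and also when $d>n$.

Table 1 evaluates the formulas at $c=14/15$.

**Table 1.** Expected number of modes on $k$ given noise variables for $\mu=0$, and the chi-squared bound on the probability of a mode.

| | $k=1$ | $k=2$ | $k=4$ | $k=6$ |
|---|---|---|---|---|
| Orthogonal design, $\alpha_1^k$ | 0.053 | $2.8\times10^{-3}$ | $8.1\times10^{-6}$ | $2.3\times10^{-8}$ |
| Worst case, $\alpha_k$ | 0.053 | $6.3\times10^{-3}$ | $1.1\times10^{-4}$ | $2.2\times10^{-6}$ |
| $P(\chi^2_k>4ck)$ | 0.053 | $2.4\times10^{-2}$ | $4.8\times10^{-3}$ | $1.0\times10^{-3}$ |

**Remark.** Suppose that $X$ has rank $d<n$ and that $\phi$ is replaced by the residual mean square of the full least squares fit, as in [10]. This estimate is independent of $X^Ty$, and for given tuning parameters the modes depend on $y$ only through $X^Ty$. For $\mu=0$, conditioning in Theorem 1 gives $EN_S\le P\{F_{1,n-d}>4(1-2/w)k\}$.

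## 4. Consequences for the oracle property

We now allow $\beta^*\ne0$, and write $m=d-|S_0|$ for the number of null variables. We begin with the asymptotic setting of [10], in which the tuning parameters stay fixed. Here the sharp constant holds for every $\mu$.

**Theorem 2.** *Fix $d$, $\beta^*$, $c>0$ and $\mu\ge0$, and let $X^TX/n\to V$ with $V$ positive definite. Let $S=S_0\cup F$, where $F$ consists of $k\ge1$ null variables.*

1. *The modes with support $S$ are uniformly root-$n$ consistent.*
2. *$EN_S$ tends to a limit $e_F(V)\in(0,\alpha_k]$, which equals $\alpha_1$ if $k=1$.*
3. *$\sup_V\sum_{F\ne\emptyset}e_F(V)=\Lambda_m$.*

**Proof.** Suppose that $\max_i\lambda_i\le1$, that is, $\Sigma\preceq A^{-1}$. This holds at every mode and wherever $J>0$. Split $r(\beta_j)$ as $c/\beta_j+\xi(\beta_j)/\beta_j$. By (3), $(c/\beta_j)^2/a(\beta_j)\le2c$, and the second term is at most $\mu$ in absolute value. Hence

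$$\sqrt R\le\sqrt{2cd}+\mu\sqrt{d\,\|\Sigma\|}\le K_0$$

for a constant $K_0$ and all large $n$. A mode satisfies $z-\hat\beta_S=\Sigma r$, so $\|z-\hat\beta_S\|^2\le\|\Sigma\|R=O(1/n)$. This proves part 1.

Under $E_0$, write $\beta=\beta_S^*+\Sigma^{1/2}G$ with $G$ standard normal. Then $|L|\le\|G\|\sqrt R$, so $e^{-L-R/2}J\le e^{K_0\|G\|}$, which is integrable. Put $\Gamma=(V_{SS})^{-1}$ and $U=\Gamma^{1/2}G$. Then $n\Sigma\to\Gamma$ and, almost surely,

$$\Big(\frac{r(\beta_j)}{\sqrt n},\frac{a(\beta_j)}n\Big)\to\begin{cases}(0,0),&j\in S_0,\\ (c/U_j,\ c/U_j^2),&j\in F.\end{cases}$$

By dominated convergence, $EN_S$ tends to the right side of (5) with $g=1$, $\mu=0$, $\beta^*=0$ and covariance matrix $\Gamma_{FF}$. This limit is at most $\alpha_k$ by (10). It is positive because the limiting $J$ is positive when all $|U_j|$ are large. For $k=1$, (9) is an equality, so the limit is $\alpha_1$. This proves part 2.

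For part 3, take $V$ block diagonal with respect to $S_0$ and its complement. As the null block, use the Gram matrices of the designs in Theorem 1(3), with $m$ columns. □

**Remark.** By (A.1) in the Appendix, the stationarity equations are cubic in $r$. Bézout's theorem bounds the number of nondegenerate solutions by $3^{|S|}$. Part 2 therefore implies that a root-$n$ consistent mode containing null variables exists with probability bounded away from zero. At fixed tuning, the oracle theorem of [10] is thus a statement about the existence of one mode, and it does not extend to all consistent modes.

It does extend in this way, as regards selection, when $\phi$ is inflated so that $c$ grows logarithmically with $d$. We measure accuracy on the nonzero coefficients only, by

$$D(\beta)=\sum_{j\in S_0}|\beta_j/\beta_j^*-1|.$$

**Theorem 3.** *Let $X$ and $\beta^*$ be arbitrary, let $c\ge1/2$, and put $K=4c+2\mu\|\beta^*\|_\infty+1$.*

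1. *For $0\le\delta\le1/2$, the expected number of modes with $D\le\delta$ and support different from $S_0$ is at most*
$$e^{K\delta}\{(1+e^{-2c})^m-1\}.$$
2. *Consider a sequence of problems with $d\to\infty$, $c\ge(1/2+\eta)\log d$ for a fixed $\eta>0$, and $\mu\|\beta^*\|_\infty=O(c)$. If $\hat\beta$ is any choice of mode with $D(\hat\beta)\to0$ in probability, then its support equals $S_0$ with probability tending to one.*

**Proof.** A vector $\beta$ with $D(\beta)\le\delta$ has support $S=S_0\cup F$ for some set $F$ of null variables. We bound $We^{2L}$ from below, one coordinate at a time. For $j\in F$, (3) and (4) show that the factor is at least $e^{2c+(2-1/c)\xi(\beta_j)}\ge e^{2c}$.

For $j\in S_0$, put $\delta_j=|\beta_j/\beta_j^*-1|\le1/2$. Since $|\beta_j|\ge|\beta_j^*|/2$,

$$2|(\beta_j-\beta_j^*)r(\beta_j)|\le2\delta_j|\beta_j^*|\big(c/|\beta_j|+\mu\big)\le(K-1)\delta_j.$$

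Also $|t\psi'(t)|\le1/4$, so $|\psi(\beta_j)-\psi(\beta_j^*)|\le\delta_j/2$. The $j$th factor of $W$ is then at least $1-\delta_j^2/4\ge e^{-\delta_j}$.

Altogether, $We^{2L}\ge e^{2c|F|-K\delta}$. By (6), the expected number of modes with support $S$ and $D\le\delta$ is at most $e^{K\delta-2c|F|}$. Summing over nonempty $F$ proves part 1.

For part 2, let $\eta'=\eta/(1/2+\eta)$, so that $de^{-2c}\le e^{-2\eta'c}$. Since $K=O(c)$, there is a fixed $\delta\in(0,1/2]$ with $K\delta\le\eta'c$ for all large $d$. The bound in part 1 is then at most $2e^{-\eta'c}\to0$, while $P\{D(\hat\beta)>\delta\}\to0$. □

**Remark.** The constant $1/2$ cannot be lowered. Take orthogonal columns of norm $\ell$, with $\mu/\ell$ bounded and $m\ge d/2$. The criterion separates, and a null coordinate has a nonzero local minimum whenever its $z$-score exceeds $2\sqrt c+\mu/\ell$ in absolute value. If $c\le(1/2-\eta)\log d$, this happens for some null coordinate with probability tending to one. That coordinate can be added to any mode without changing $D$.

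The classical counterpart of Theorem 3 is Lemma 1 of Fan and Li [6], which assumes fixed dimension, nonsingular information and root-$n$ accuracy in every coordinate. Theorem 3 makes no assumption on the null columns or on the size of their fitted coefficients.

## 5. Conclusion

Collinearity can increase the expected number of spurious modes exponentially. For the logarithmic penalty under pure Gaussian noise, the worst case on $k$ variables is exactly the tail of a single $z$-score at $2\sqrt{ck}$. For the random-effect penalty, the same answer holds asymptotically at fixed tuning, and within a factor 7 in finite samples when $c\ge3/4$.

We have not determined whether the factor 7 can be replaced by 1. The sharpness in Theorem 1 concerns expected counts, which may far exceed typical counts. The results do not cover modes that omit a true variable, and they do not identify the mode returned by a particular algorithm.

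## Appendix. An exponential inequality for the random-effect penalty

### Derivatives of the penalty

Formula (2) is Eq. (8) of [10], up to an additive constant. (The display in Section 2 of [10] has twice this coefficient of $\log u$; we follow the version derived from the likelihood.) The minimizer in (2) solves $2u^2+(w-2)u=wt^2/\theta$. Thus

$$t\,p'(t)=\frac{\phi t^2}{\theta u}=\frac{\phi(2u+w-2)}{w}=\frac c2+\sqrt{\frac{c^2}4+\mu^2t^2},$$

which is the first formula in (3). Since $\xi(c+\xi)=\mu^2t^2$, we have $\mu^2/r^2=\xi/(c+\xi)<1$ and

$$t=\frac{c\,r(t)}{r(t)^2-\mu^2}.\tag{A.1}$$

Subtracting (A.1) at two nonzero points $t$ and $s$ gives

$$t-s=-\langle v(t),v(s)\rangle\{r(t)-r(s)\},\qquad v(t)=\frac t{\sqrt c}\Big(1,\ \frac{\mu}{r(t)}\Big)\in\mathbb R^2.\tag{A.2}$$

Letting $s\to t$ shows that $a(t)=1/\|v(t)\|^2$, which is the second formula in (3). By (A.1) and the double-angle formula, $\tan\psi(t)=\mu/r(t)$. Hence

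$$v(t)=\pm a(t)^{-1/2}\big(\cos\psi(t),\ \sin\psi(t)\big).\tag{A.3}$$

### Proof of Lemma 2

Consider the map $T(\beta)=\beta-\tau\Sigma r$ on $(\mathbb R\setminus\{0\})^S$. Its Jacobian is $\det(I+\tau\Sigma A)>0$. We claim that, for every $z$,

$$\sum_{\beta:\,T(\beta)=z}\frac{W(\beta)}{\det\{I+\tau\Sigma A(\beta)\}}\le1.\tag{A.4}$$

For $\mu=0$ we have $W=1$, and (A.4) with equality is a case of the Jacobian identity of Aomoto and Forrester [1]. Identities of this kind underlie recent work on the polarization problem and the Gaussian product inequality [12,13,15]. The idea of attaching orthogonal vectors to distinct critical points is known from the Bethe ansatz [17]. Formula (A.2) lets us apply it to the penalty (2).

For $I\subseteq S$, let $\rho_I>0$ be the principal minor of $\tau\Sigma$ indexed by $S\setminus I$, with $\rho_S=1$. In the Euclidean space $\bigoplus_{I\subseteq S}(\mathbb R^2)^{\otimes I}$, define

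$$\Psi(\beta)=\bigoplus_{I\subseteq S}\rho_I^{1/2}\bigotimes_{j\in I}v(\beta_j).$$

Given $\beta$ and $\tilde\beta$, let $B$ be the diagonal matrix with entries $\langle v(\beta_j),v(\tilde\beta_j)\rangle$. The expansion of a determinant in principal minors gives

$$\langle\Psi(\beta),\Psi(\tilde\beta)\rangle=\sum_{I\subseteq S}\rho_I\prod_{j\in I}B_{jj}=\det(\tau\Sigma+B).$$

Suppose that $\beta\ne\tilde\beta$ and $T(\beta)=T(\tilde\beta)$. Then $\beta-\tilde\beta=\tau\Sigma(r-\tilde r)$, so $r\neq\tilde r$. By (A.2), also $\beta-\tilde\beta=-B(r-\tilde r)$. Hence $\tau\Sigma+B$ is singular. The vectors $\Psi(\beta)$ attached to distinct solutions of $T(\beta)=z$ are therefore orthogonal. Their squared lengths are

$$\|\Psi(\beta)\|^2=\det(\tau\Sigma+A^{-1})=\det(I+\tau\Sigma A)/\det A.$$

Let $\omega$ be the unit vector $\bigotimes_{j\in S}(\cos\psi(\beta_j^*),\sin\psi(\beta_j^*))$ in the summand indexed by $S$. By (A.3), $\langle\Psi(\beta),\omega\rangle^2=W/\det A$. Bessel's inequality for $\omega$ is now exactly (A.4).

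Finally, let $f$ be the $N(\beta^*_S,\Sigma)$ density. Then $f(T(\beta))=f(\beta)\exp(\tau L-\tau^2R/2)$. The area formula and (A.4) give

$$E_0M_\tau=\int W(\beta)f(T(\beta))\,d\beta=\int f(z)\sum_{T(\beta)=z}\frac{W(\beta)}{\det\{I+\tau\Sigma A(\beta)\}}\,dz\le1.\qquad\square$$
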